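# Worst-Case Ratios of Index Policies when Caching Makes Contents Popular

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the discounted caching model of Pavamana and Singh. Each content's popularity is a nearest-neighbour random walk that caching pushes upwards. Missing costs are concave and obey a condition at the lowest popularity levels, and every fetch has a fixed cost. Let $\beta$ be the discount factor and $H=1/(1-\beta)$. We show that the worst-case ratio of the cost of the Whittle index policy to the optimal cost is $\Theta(H^3)$. The upper bound is uniform in the number of contents, the cache size, the costs and the initial state. The matching instance has a very large number of contents, but three contents already give $\Omega(H^2)$. We also show that every deterministic stationary index rule loses a factor $H/5$ on some instance with three contents, and we give a closed-form index that never loses more than $24H$. Thus the best index rule has worst-case ratio $\Theta(H)$.

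## 1 Introduction

A content that is served from a nearby cache may attract more requests than one that is not. A caching decision then changes future demand, and the operator pays for that demand if the content is later evicted.

Pavamana and Singh [1] modelled this effect as a restless multi-armed bandit (RMAB) with switching costs and proposed the Whittle index policy [2] for it. They found numerically that the policy is close to optimal, and listed performance bounds as future work. It is not evident that any multiplicative bound exists. A single wrong decision can raise the missing cost of a content permanently, and by an arbitrarily large factor.

In this work we determine the best possible bounds, up to absolute constants, under the three assumptions of [1]. These are restated in Section 2. The table gives the worst case, over instances and initial states, of the ratio of a policy's cost to the optimal cost. Every entry holds for every discount factor and every caching cost.

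| Policy | Lower bound | Upper bound |
|---|---|---|
| Whittle index policy | $10^{-8}H^3$ (Theorem 2) | $51H^3$ (Theorem 1) |
| Best deterministic stationary index rule | $H/5$ (Theorem 3) | $24H$ (Theorem 4) |

So the Whittle index policy has a guarantee that does not degrade with the size of the system. Its worst-case ratio, however, exceeds that of a much simpler index by a factor of order $H^2$. The lower bounds use caches that hold all contents but one. We have not optimised the constants.

### 1.1 Related Work

**Content Caching.** The closest work is [1], which studies threshold policies and indexability for the present model but gives no performance bound. Xiong et al. [3] applied the Whittle index to a different caching model whose objective is latency. For paging with stochastic requests, Karlin et al. [4] and Lund et al. [5] gave policies within a constant factor of the best online policy. In their setting the requests do not react to the cache.

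**Restless Multi-armed Bandit Problems.** General RMABs are PSPACE-hard [6]. Weber and Weiss [7] proved asymptotic optimality of the Whittle index policy for the average criterion under a stability condition. Guha et al. [8] gave constant-factor policies for a class of average-reward RMABs, allowing switching costs. They also exhibited a constant gap for index policies in one problem, and a gap linear in the number of arms for the Whittle index in another. Ghosh et al. [9] constructed indexable discounted RMABs in which the Whittle index policy loses a factor of nearly $H$ in reward. These examples lie outside the caching model. We know of no earlier upper or lower bound on the ratio within it.

Banks and Sundaram [10] showed that no index is exactly optimal for bandits with switching costs. Theorem 3 borrows their idea of confronting one index with several instances, and obtains a quantitative bound from it.

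*Organisation.* Section 2 describes the model. Section 3 determines the worst-case ratio of the Whittle index policy, and Section 4 that of the best index rule. Section 5 lists open questions. The proofs are in the appendices.

## 2 System Model and Caching Problem

We recall the model of [1] and then fix the notation used to compare policies.

### 2.1 System Model

There are $K$ contents and a cache of size $M$, with $1\le M<K$. Put $N=K-M$. At the start of slot $t=0,1,\dots$, a content has state $(a,r)\in\{0,1\}\times\mathbb Z_+$. Here $a=1$ if it is in the cache, and $r$ is its popularity level. At most $M$ contents are in the cache initially.

In each slot we choose an action $u\in\{0,1\}$ for every content, with $u=1$ for at most $M$ of them. A content is *cached* in the slot if $u=1$ and *left out* otherwise. Its next status is $u$. All parameters except $\beta$ and the caching cost $d$ may depend on the content $i$, and we drop this subscript when we can.

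**Content Popularity.** Under action $u$ the level moves to $r+1$ with probability $p^u$, moves to $(r-1)^+$ with probability $q^u$, and otherwise stays. Given the actions, the contents move independently. Write $\Delta f(r)=f(r+1)-f(r)$ and
$$T^uf(r)=p^uf(r+1)+q^uf((r-1)^+)+(1-p^u-q^u)f(r).$$
As in the Bellman equation of [1], the transition is governed by the action of the current slot.

**Assumption 1.** For every content, $p^1\ge p^0$ and $q^1\le q^0$.

**Costs.** Each content has a missing cost $C:\mathbb Z_+\to\mathbb R_+$, and each fetch costs $d\ge0$. With $m=T^0C$, the cost of action $u$ in state $(a,r)$ is
$$d\,u(1-a)+(1-u)\,m(r).$$

**Assumption 2.** For every content, $C$ is non-decreasing and concave.

**Assumption 3.** For every content,
$$p^0\Delta C(2)-(2p^0+q^0-1)\Delta C(1)+(p^0+2q^0-1)\Delta C(0)\le0 .$$

Put $\kappa=p^0\Delta C(0)$.

**Lemma 1.** *Under Assumption 2, $m$ is non-decreasing and $p^0\Delta m(r)\le\kappa\le m(0)$ for all $r$. If Assumption 3 also holds, then $m$ is concave, and for $r\ge1$ and $n\ge0$,*
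$$\Delta m(r)\le m(r)/r,\qquad m(r+n)\le(n+1)\,m(r).$$

*Proof.* See Appendix A.

### 2.2 Optimal Caching Problem

Fix $\beta\in(0,1)$, and put $H=1/(1-\beta)$ and $D=d/H$. For a non-negative process $X$, let $\langle X\rangle=\sum_{t\ge0}\beta^t\,\mathbb E X_t$. The cost of a policy is $\langle c\rangle$, where $c_t$ is its total cost in slot $t$. The optimal cost $J^*$ is attained by a stationary policy [11]. An *instance* includes its initial state.

**Coupling.** We run all policies on the same independent uniform variables $\xi_i(t)\in(0,1)$. Under action $u$, Content $i$ steps down if $\xi_i(t)\le q_i^u$ and up if $\xi_i(t)>1-p_i^u$. By Assumption 1, the next level is a non-decreasing function of both the present level and the action.

Fix an optimal policy. Let $c_t^*$ be its cost in slot $t$ and $U_t^*$ the set that it leaves out. Let $s_i$ be the first slot in which it leaves out Content $i$. It caches this content in all earlier slots, so no policy has the content at a higher level in slot $s_i$. The levels $r_i(\cdot)$ under *any* policy therefore satisfy
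$$\sum_{i\in U_t^*}m_i(r_i(s_i))\le P_t:=\sum_{s\le t}c^*_s,\qquad \langle P\rangle=HJ^*. \tag{1}$$

## 3 Whittle Index Policy

Assumptions 1–3 hold throughout this section. We first bound the index of a single content. We then prove a combinatorial lemma, deduce the guarantee, and show that its order is exact.

### 3.1 Single Content Caching Problem

Consider one content, with no capacity constraint and a penalty $\lambda$ for each slot in which it is cached. Its optimal cost satisfies $V_\lambda(a,r)=\min_uQ_\lambda(a,r,u)$, where
$$Q_\lambda(a,r,0)=m(r)+\beta T^0V_\lambda(0,r),\qquad Q_\lambda(a,r,1)=\lambda+d(1-a)+\beta T^1V_\lambda(1,r).$$

**Definition 1.** (*Whittle index policy*) The Whittle index is
$$w(a,r)=\min\{\lambda:Q_\lambda(a,r,0)\le Q_\lambda(a,r,1)\}.$$
The policy caches those of the $M$ contents with the largest indices whose index is positive. Ties are broken arbitrarily. We denote its cost by $J^W$ and put $\omega=\max\{w,0\}$.

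**Lemma 2.** *The index is well defined, and the following hold.*

1. *Action $0$ is optimal in $(a,r)$ at penalty $\omega(a,r)$. If $\omega(a,r)>0$, action $1$ is optimal there at penalty $0$. Also $\omega(0,r)\le\omega(1,r)$.*
2. *$Q_0(a,r,0)\le V_0(a,r)+H\omega(a,r)$.*
3. *$\omega(a,r)\ge\max\{m(0),\,m(r)/H\}-D$.*
4. *$\omega(a,r)\le\min\{m(r)+d,\;m(r+n)\}$ for every integer $n\ge H$.*
5. *From any state, the expected discounted missing and caching cost of any policy with actions $u(t)$ is at least $\omega(1,0)\,\langle 1-u\rangle$.*

*Proof.* See Appendix B.

*Remark 1.* None of our proofs uses indexability. Theorem 2 of [1] asserts it under Assumptions 1–3, by way of concavity of the value function. That concavity can fail. With $p^u=0$, $q^u=1/2$, $C(r)=\min\{r,1\}$ and $\lambda\ge1$, one finds $V_\lambda(a,0)=0$ and $V_\lambda(a,2)>2V_\lambda(a,1)$. Appendix H therefore checks indexability directly for $d=0$, so our lower bounds are not caused by a lack of it.

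### 3.2 Sums of the Lowest Scores

Suppose that every content has a *score* $x_i(t)\ge0$ in every slot. Let $A_t$ be a set of $N$ contents with the lowest scores in slot $t$, and define
$$R_t=\sum_{i\in A_t}x_i(t),\qquad I_t=\sum_{i\in A_t}\big(x_i(t+1)-x_i(t)\big)^+ .$$
The next lemma lets us value each content at its best past score. It charges only for increases inside the sets $A_s$, however large the other increases are.

**Lemma 3.** *For every $t$ and every set $U$ of at least $N$ contents,*
$$R_t\le\sum_{i\in U}\min_{s\le t}x_i(s)+\sum_{s<t}I_s .$$
*Suppose further that the scores are random and bounded by an affine function of $t$, and that $\mathbb EI_t\le\mathbb E[R_t+L_t]/(2H)$ for all $t$, where $L_t\ge0$. Then, with $B_t=\sum_{i\in U_t^*}x_i(s_i)$,*
$$\langle R\rangle\le2\langle B\rangle+\langle L\rangle. \tag{2}$$

*Proof.* See Appendix C.

### 3.3 A Guarantee for the Whittle Index Policy

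The Whittle index can grow too quickly to serve as the score in Lemma 3. We use it only at level $0$, and replace it elsewhere by a slowly varying function of the level.

**Theorem 1.** *Under Assumptions 1–3, $J^W\le51H^3J^*$ for all $K$, $M$, $d\ge0$, $\beta\in(0,1)$ and all initial states.*

*Proof.* See Appendix D.

### 3.4 Tightness of the Guarantee

**Theorem 2.** *Let $\beta\in(0,1)$ and $d\ge0$. There are instances that satisfy Assumptions 1–3, have $M=K-1$ and $J^*>0$, and have respectively*

1. *$K=3$ and $J^W\ge10^{-5}H^2J^*$;*
2. *a finite $K$ depending on $\beta$, and $J^W\ge10^{-8}H^3J^*$.*

*Proof.* See Appendix E.

*Remark 2.* The three factors of $H$ have separate causes.

- The policy caches a content that could have been left out cheaply for ever, and so makes it popular. The content left out in its place soon costs order $H$ per slot.
- That second content is cached in turn, and its missing cost climbs to order $H^2$.
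- The policy then pays order $H^3$ to let the popularity of some content decay. The index treats this as an investment to be recovered over $H$ slots. But the lowest competing index fluctuates, so the investment is lost and repeated in a constant fraction of the slots.

## 4 General Index Policies

We now ask how much a different index can gain.

**Definition 2.** (*Index rule*) Fix $\beta,d,K,M$. An index rule assigns a real number to each content as a function of its label, its own parameters and its present state. The associated policy caches those of the $M$ highest ranked contents whose index is positive. Ties are broken by a fixed order of the labels.

### 4.1 A Lower Bound for Every Index Rule

**Theorem 3.** *Let $\beta\in(0,1)$, $d\ge0$, $K=3$ and $M=2$. For every index rule there is an instance satisfying Assumptions 1–3, with $J^*>0$, on which its policy costs at least $\frac H5J^*$.*

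*Proof.* See Appendix F.

### 4.2 An Index of Optimal Order

Define the *surcharged index*
$$v(a,r)=m(r)+2H\,p^0\big(C(1)-C(0)\big)-d(1-a).$$
Without the middle term, this index gives the greedy policy, which minimises the cost of the present slot. The surcharge is a constant for each content. It dominates the expected growth of the missing cost over $2H$ slots outside the cache. No dynamic program is needed to compute it.

**Theorem 4.** *Under Assumptions 1 and 2, the policy of the surcharged index costs at most $24HJ^*$ for all $K$, $M$, $d\ge0$, $\beta\in(0,1)$ and all initial states.*

*Proof.* See Appendix G.

*Remark 3.* Theorem 4 does not need Assumption 3, but it does need concavity. If Assumption 1 holds and the missing costs are merely non-decreasing, then every index rule has an unbounded ratio for each fixed $\beta$. This is shown at the end of Appendix F.

## 5 Conclusion

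Under Assumptions 1–3, the Whittle index policy has worst-case ratio $\Theta(H^3)$ and the best index rule has ratio $\Theta(H)$. These are worst-case statements, and they are compatible with the good numerical performance reported in [1].

Two questions remain. Our cubic instance has more than exponentially many contents in $H$. For a fixed $K\ge3$ or polynomial $K$, we do not know the exact order of the ratio. We also do not know whether an efficient policy that is not an index rule can achieve ratio $o(H)$.

## Appendix A. Proof of Lemma 1

We have $m(0)=C(0)+\kappa\ge\kappa$, and
$$\Delta m(0)=p^0\Delta C(1)+(1-p^0-q^0)\Delta C(0),$$
$$\Delta m(r)=p^0\Delta C(r+1)+(1-p^0-q^0)\Delta C(r)+q^0\Delta C(r-1),\qquad r\ge1.$$
So $0\le\Delta m(r)\le\Delta C(0)$, and $\Delta m(r)$ is non-increasing for $r\ge1$. The left side of Assumption 3 equals $\Delta m(1)-\Delta m(0)$, so that assumption makes $m$ concave. Then $r\Delta m(r)\le m(r)-m(0)\le m(r)$. For $r\ge1$ it follows that $m(r+n)\le m(r)+n\Delta m(r)\le(n+1)m(r)$. ∎

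## Appendix B. Proof of Lemma 2

Letting a policy see the past variables $\xi$ does not change the optimal cost. A policy may therefore simulate another policy, from another initial state, and copy its actions. By the coupling, $V_\lambda(a,r)$ is non-decreasing in $r$. Copying actions also gives
$$V_\lambda(1,r)\le V_\lambda(0,r)\le V_\lambda(1,r)+d,\qquad 0\le V_{\lambda'}-V_\lambda\le H(\lambda'-\lambda)\quad(\lambda'\ge\lambda). \tag{3}$$
If action $0$ is optimal in $(1,r)$, it is also optimal in $(0,r)$.

*Part 4.* It suffices to show that action $0$ is optimal in $(1,r)$ at each of the two penalties. For $\lambda=m(r)+d$,
$$Q_\lambda(1,r,0)\le m(r)+d+\beta T^0V_\lambda(1,r)\le\lambda+\beta T^1V_\lambda(1,r)=Q_\lambda(1,r,1).$$

Now let $\lambda=m(r+n)$. Take an optimal policy from $(1,r)$, and let $\tau\le\infty$ be the first slot in which it uses action $0$. Consider the policy that simulates it, uses action $0$ before $\tau$, and copies it from $\tau$ on. From $\tau$ on, the new policy pays the same penalties and caching costs, at levels that are no higher. By concavity, its extra cost before $\tau$ is at most
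$$\sum_{t<\tau}\beta^t\big(m(r+t)-m(r+n)\big)\le\Delta m(r+n)\sum_{t<\tau}\beta^t(t-n)\le0 .$$
The last inequality holds because the partial sums first decrease from $0$ and then increase to $H(H-1-n)<0$. So the new policy is optimal, and it starts with action $0$.

*Part 1.* Let $\lambda\le m(0)$. Every slot costs at least $\lambda$, so $V_\lambda(1,r)=H\lambda$. Put $G_\lambda=V_\lambda(0,\cdot)-H\lambda$. Action $0$ is optimal in $(a,r)$ if and only if
$$m(r)-\lambda+\beta T^0G_\lambda(r)\le d(1-a). \tag{4}$$
A policy that first fetches in slot $\tau\le\infty$ pays at least $H\lambda+(1-\beta^\tau)H(m(0)-\lambda)+\beta^\tau d$. Hence $G_\lambda\ge\min\{d,H(m(0)-\lambda)\}$. If $\lambda<m(0)-D$, the left side of (4) therefore exceeds $D+\beta d=d$, and (4) fails.

The set in Definition 1 is thus bounded below. It is closed by (3) and non-empty by Part 4. So $w$ is well defined, and $w\ge m(0)-D$.

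By (3), $G_\lambda$ is non-increasing in $\lambda$. So if (4) holds at some $\lambda\le0$, it holds at $0$. This proves the first claim of Part 1. The second follows from the definition of $w$, and the third from the observation after (3).

*Parts 2 and 3.* With $\omega=\omega(a,r)$, Part 1 and (3) give
$$Q_0(a,r,0)\le Q_\omega(a,r,0)=V_\omega(a,r)\le V_0(a,r)+H\omega .$$
Since $Q_0(a,r,0)\ge m(r)$ and $V_0\le d$, we get $\omega\ge m(r)/H-D$. The bound $\omega\ge m(0)-D$ was shown above.

*Part 5.* Put $\gamma=\omega(1,0)$, and suppose $\gamma>0$, since otherwise there is nothing to prove. For $\lambda<\gamma$, action $1$ is optimal in $(1,0)$. So $V_\lambda(1,0)\ge\lambda+\beta V_\lambda(1,0)$, that is, $V_\lambda(1,0)\ge H\lambda$. By continuity and monotonicity, $V_\gamma(a,r)\ge H\gamma$ in every state. A policy with missing and caching cost $J$ thus has $J+\gamma\langle u\rangle\ge H\gamma$, which is the claim. ∎

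## Appendix C. Proof of Lemma 3

Fix $\theta\ge0$. Call $i$ *low* in slot $s$ if $x_i(s)\le\theta$. Call $(i,s)$ a *crossing* if $s<t$ and $i$ is low in slot $s$ but not in slot $s+1$. A crossing is *charged* if $i\in A_s$. Let $k(\theta)$ be the number of charged crossings. Let $j(\theta)$ be the number of members of $U$ that are low in none of the slots $0,\dots,t$.

We claim that at least $N-j(\theta)-k(\theta)$ contents are low in slot $t$. There are two cases.

1. *Every crossing is charged.* At least $N-j(\theta)$ contents are low at some time. Each of them that is not low in slot $t$ has a charged crossing.
2. *Some crossing is not charged.* Take such a crossing $(i,s)$ with $s$ largest. Content $i$ is low in slot $s$ and lies outside $A_s$, so all $N$ members of $A_s$ are low in slot $s$. Each of them that is not low in slot $t$ has a crossing at some time $s'\ge s$. That crossing is charged, by membership of $A_s$ if $s'=s$ and by the choice of $s$ otherwise.

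So at most $j(\theta)+k(\theta)$ members of $A_t$ have a score above $\theta$. Integrating over $\theta\ge0$ gives the first inequality.

Apply it with $U=U_t^*$, noting that $s_i\le t$ for $i\in U_t^*$. Discounting and taking expectations,
$$\langle R\rangle\le\langle B\rangle+H\langle I\rangle\le\langle B\rangle+\tfrac12\big(\langle R\rangle+\langle L\rangle\big).$$
Since $\langle R\rangle$ is finite, (2) follows. ∎

## Appendix D. Proof of Theorem 1

Under the Whittle index policy, let $r_i(t)$ and $\omega_i(t)$ be the level and the value of $\omega$ for Content $i$ in slot $t$. Let $U_t$ be the set left out, and put $S_t=\sum_{i\in U_t}\omega_i(t)$. Either $U_t$ consists of $N$ contents with the smallest indices, or $S_t=0$. Hence
$$S_t\le\sum_{i\in A}\omega_i(t)\quad\text{for every set $A$ of $N$ contents.} \tag{5}$$
Let $\Phi$ be the sum over the contents of $V_0$ at their initial states. This is the optimal cost without the capacity constraint, so $\Phi\le J^*$.

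**(a) Reduction to $S$.** A cached content has $\omega>0$. By Lemma 2(1,2), the quantity $Q_0(a,r,u)-V_0(a,r)$ is zero for a cached content and at most $H\omega$ for one left out. Since $V_0$ is bounded, the expected discounted sum of these quantities telescopes to $J^W-\Phi$. Thus
$$J^W\le J^*+H\langle S\rangle. \tag{6}$$

**(b) Scores.** Put $n=\lceil2H\rceil$ and $\Lambda=2H(n+2)\le10H^2$. Define
$$g_i(t)=\frac{m_i(r_i(t)+n)}{\Lambda},\qquad x_i(t)=\min\{\omega_i(t),\,(g_i(t)-D)^+\}.$$
Lemma 1 gives
$$g_i(t)\le\frac{m_i(r_i(t))}{2H}\quad\text{if } r_i(t)\ge1. \tag{7}$$

Call $i$ *fragile* in slot $t$ if $r_i(t)=0$ and $x_i(t)=\omega_i(t)$. By (7) and Lemma 2(3), every other content has $x_i(t)=(g_i(t)-D)^+$.

Call $i$ *waiting* in slot $t$ if it was initially outside the cache and $\omega_i(s)=0$ for all $s\le t$. A waiting content is left out and has score $0$.

Order the contents by increasing score. Among equal scores, place the waiting contents first, then the other members of $U_t$, then the cached contents. Let $A_t$ consist of the first $N$ contents.

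Every fragile member of $A_t$ is left out. Indeed, if $i$ is fragile and cached, then each $j\in U_t$ has $x_j\le\omega_j\le\omega_i=x_i$. So at least $N$ contents precede $i$.

**(c) The caching cost.** Let $e_i(t)=m_i(r_i(t))$ if $i$ is waiting, and $e_i(t)=D$ otherwise. Let $L_t$ be the sum of $e_i(t)$ over the contents initially outside the cache. There are at least $N$ of these. The waiting contents are among them and come first in the order, so
$$\sum_{i\in A_t}e_i(t)\le L_t .$$

Consider a content initially outside the cache, and let $\tau$ be the first slot in which it is not waiting. Then
$$\langle e_i\rangle=\mathbb E\Big[\sum_{t<\tau}\beta^tm_i(r_i(t))+\beta^\tau d\Big].$$
This is the cost, at penalty $0$, of fetching the content in slot $\tau$ and keeping it. By Lemma 2(1) that policy is optimal. Therefore $\langle L\rangle=\Phi\le J^*$.

Put $z_i(t)=m_i(0)$ if $i$ is fragile, and $z_i(t)=g_i(t)$ otherwise. We claim that
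$$z_i(t)\le x_i(t)+e_i(t). \tag{8}$$
We always have $z_i\le x_i+D$, by Lemma 2(3) for fragile contents and by $x_i=(g_i-D)^+$ for the others. This settles the contents that are not waiting. A waiting content at level $0$ is fragile and has $z_i=e_i$. At a higher level it has $z_i\le e_i$ by (7).

A fragile content has $\omega_i=x_i$. Any other content has $\omega_i\le\Lambda z_i$ by Lemma 2(4). So (5) and (8) give
$$S_t\le\Lambda(R_t+L_t). \tag{9}$$

**(d) Increases of the scores.** Let $i\in A_t$ and $r=r_i(t)$.

1. If $i$ is not fragile, then $x_i(t+1)\le(g_i(t+1)-D)^+$. By Lemma 1, the score rises by at most $\Delta m_i(r+n)/\Lambda\le g_i(t)/n\le z_i(t)/(2H)$.
2. If $i$ is fragile, it is left out. Its next state is $(0,1)$ with probability $p_i^0$, and $(0,0)$ otherwise. In state $(0,0)$ its score is at most $\omega_i(0,0)\le x_i(t)$. By Lemma 1, the expected positive part of the increase is therefore at most
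$$\frac{p_i^0\,m_i(n+1)}\Lambda\le\frac{m_i(0)+(n+1)\kappa_i}{\Lambda}\le\frac{(n+2)m_i(0)}\Lambda=\frac{z_i(t)}{2H}.$$

With (8), this gives $\mathbb EI_t\le\mathbb E[R_t+L_t]/(2H)$. The scores grow at most linearly in $t$, so (2) applies.

**(e) Comparison with the optimal policy.** If $r_i(s_i)=0$, then $x_i(s_i)\le\omega_i(1,0)$. Otherwise $x_i(s_i)\le m_i(r_i(s_i))/(2H)$ by (7). So by (1),
$$B_t\le\sum_{i\in U_t^*}\omega_i(1,0)+\frac{P_t}{2H}.$$
Apply Lemma 2(5) to each content under the optimal policy. This gives $\langle B\rangle\le\frac32J^*$, and hence $\langle R\rangle\le4J^*$ by (2). Now (9) gives $\langle S\rangle\le5\Lambda J^*\le50H^2J^*$, and (6) completes the proof. ∎

## Appendix E. Proof of Theorem 2

We may assume $d\le1$. For larger $d$, take the instance for $d=1$ and multiply all costs by $d$. We may also assume $H\ge10$, since otherwise any three contents with constant positive missing costs satisfy both inequalities.

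Put $h=\lceil H\rceil$. Then $0.9^{11}\le\beta^h\le e^{-1}$, so $\frac14\le\beta^h\le\frac12$. Put $\chi(r)=\min\{r,1\}$ and $b=H^3/12$. Let $\varepsilon$ be the reciprocal of an integer, with
$$\varepsilon\,(h2^{4h}+4h)\le1/2560 .$$
In particular $\varepsilon\le1/H$. We use the following contents.

| Content | $p^0$ | $p^1$ | $q^0$ | $q^1$ | $C(r)$ | $m(0),\ m(1),\ m(2)$ |
|---|---|---|---|---|---|---|
| 1 | $0$ | $1$ | $0$ | $0$ | $5+H^2\chi(r)$ | $5,\ H^2+5,\ H^2+5$ |
| 2 | $1/H$ | $1$ | $0$ | $0$ | $2Hr$ | $2,\ 2H+2,\ 4H+2$ |
| 3 | $1/H$ | $1/H$ | $0$ | $0$ | $H^2\chi(r)$ | $H,\ H^2,\ H^2$ |
| 4 | $1/5$ | $1/5$ | $2/5$ | $2/5$ | $H^2\chi(r)$ | $\frac15H^2,\ \frac35H^2,\ H^2$ |
| reserve | $0$ | $1-\varepsilon$ | $1/2$ | $\varepsilon$ | $\frac14H^2+b\chi(r)$ | $\frac14H^2,\ \frac14H^2+\frac b2,\ \frac14H^2+b$ |

Assumptions 1 and 2 are immediate. The left side of Assumption 3 is $0$ for Content 2, and $(p^0+2q^0-1)\Delta C(0)\le0$ for the others.

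The first instance has Contents 1–3. The second has Contents 1–4 and, for each $k\in\{3h+1,\dots,4h\}$, a *group* of $\varepsilon^{-k}$ reserve contents that start at level $k+1$. Contents 1–4 start at level $0$. In both instances $M=K-1$, and only Content 1 is initially outside the cache. Never changing the cache costs $5H$, so $0<J^*\le5H$.

**(a) The indices.** We claim that
$$|\omega(a,r)-m(r)|\le1\quad\text{for Contents 1–4}, \tag{10}$$
$$\omega(a,r)\ge\tfrac14H^2-1\quad\text{and}\quad\omega(a,1)\le\tfrac12H^2\quad\text{for reserve contents}. \tag{11}$$

The upper bound in (10) is Lemma 2(4). The levels of Contents 1–3 never fall, so at level $r$ each behaves like a content at level $0$ with missing cost $C(r+\cdot)$. Lemma 2(3) then gives their lower bound. Content 4 has $T^0=T^1$, so (3) gives $Q_\lambda(a,r,0)-Q_\lambda(a,r,1)\ge m(r)-\lambda-d$. This gives its lower bound.

The first bound in (11) is Lemma 2(3). For the second, take $\lambda=H^2/2$ and subtract $H^2/4$ from the cost of every slot, which leaves the optimal actions unchanged. Action $1$ now costs at least $3b/H$. Action $0$ costs $0$ at level $0$, $b/2$ at level $1$, and $b$ above. Never caching from level $1$ costs $(b/2)/(1-\beta/2)$, so $Q_\lambda(1,1,0)\le b$.

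Let $\phi(r)=3b/2$ for $r\ge2$, and $\phi(0)=\phi(1)=0$. Then
$$\frac{3b}H+\beta T^1\phi(r)\ge\frac{3b}H+\Big(1-\frac2H\Big)\frac{3b}2=\frac{3b}2\quad(r\ge1),$$
$$b+\beta T^0\phi(r)\ge b+\frac{3\beta b}4\ge\frac{3b}2\quad(r\ge2).$$
So $\phi$ is a bounded subsolution of the Bellman equation, and $V_\lambda\ge\phi$. The first inequality now gives $Q_\lambda(1,1,1)\ge3b/2>Q_\lambda(1,1,0)$, which proves (11).

All indices are positive. The policy therefore leaves out exactly one content in each slot, and that content has the smallest index.

**(b) Contents 1–3 become expensive.** Let $\sigma_j$ be the first slot in which Content $j$ is at level $1$. Before $\sigma_2$, Content 2 has index at most $3$ and all the others have index at least $4$. So Content 2 is left out until then. In particular, Content 1 is cached in slot $0$ and leaves level $0$ for good.

The times $\sigma_2$ and $\sigma_3$ are determined by $\xi_2$ and $\xi_3$ respectively, and are geometric with parameter $1/H$. So the event
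$$\mathcal E=\{\sigma_2\le h,\ \ 2h<\sigma_3\le3h\}$$
has probability $(1-\beta^h)^2\beta^{2h}\ge1/64$.

On $\mathcal E$, in slots $h,\dots,2h-1$, Content 2 has index at least $2H+1$ and Content 3 has index at most $H+1$. So Content 2 is cached in these slots and climbs $h$ levels. From slot $3h$ on, each of Contents 1–3 has $m\ge H^2$ and index at least $H^2-1$.

In the first instance this gives $J^W\ge\frac1{64}\beta^{3h}H^3\ge H^3/4096$. Dividing by $5H$ proves Part 1.

**(c) Reserve contents are left out repeatedly.** Consider the second instance and fix $t\in\{3h+1,\dots,4h\}$. The *free path* of a reserve content is the sequence of levels it would have if it were always cached. By the coupling, its true level is never higher.

Let $\mathcal G_t$ be the intersection of three events:

- $\mathcal E$ occurs;
- Content 4 is at level $0$ in slot $t-1$ and at level $1$ in slot $t$;
- the free path of some member of group $t$ steps down in each of the first $t$ slots.

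The stationary law of Content 4 has mass $1/2$ at level $0$, and the walk started at $0$ stays below a coupled stationary walk. So the second event has probability at least $1/10$. The third has probability $1-(1-\varepsilon^t)^{\varepsilon^{-t}}\ge1/2$. The three events depend on disjoint sets of variables, so $\mathbb P(\mathcal G_t)\ge1/1280$.

Let $\mathcal F_t$ be the event that some reserve content $i$ is at level at most $1$ in slot $t-1$ and has $\xi_i(t-1)\le\varepsilon$. We bound its probability.

For a free path of group $k$ to be at level at most $1$ in slot $s$, at least $(k+s)/2$ of its first $s$ steps must be down. This forces $s\ge k$, and hence at least $k$ down steps, which has probability at most $2^s\varepsilon^k$. The expected number of free paths at level at most $1$ in slot $t-1$ is therefore at most $h2^{4h}$. A content differs from its free path only if it has been left out earlier, and there are at most $4h$ such contents. Hence
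$$\mathbb P(\mathcal F_t)\le\varepsilon(h2^{4h}+4h)\le1/2560 .$$

Suppose that $\mathcal G_t\setminus\mathcal F_t$ occurs. In slot $t-1$, Content 4 has index at most $H^2/5+1<H^2/4-1$, so it is the one left out. All reserve contents are cached, and those at level $0$ or $1$ step up. So in slot $t$ no reserve content is at level $0$.

Some free path is at level $1$ in slot $t$, so its content is at level $1$ and has index at most $H^2/2$. Contents 1–4 have indices at least $3H^2/5-1>H^2/2$. The policy thus leaves out a reserve content at a positive level, and pays at least $b/2=H^3/24$.

Summing over $t$,
$$J^W\ge h\beta^{4h}\cdot\frac1{2560}\cdot\frac{H^3}{24}\ge\frac{H^4}{256\cdot2560\cdot24}\ge10^{-8}H^3\cdot5H .$$
This proves Part 2. ∎

## Appendix F. Proof of Theorem 3

Measure all costs in units of $\max\{d,1\}$, so that $d\le1$.

Content 1 has $p^0=0$, $p^1=1$, $q^0=1/3$ and $q^1=0$. Its missing cost is $C(0)=0$ and $C(r)=H(r+1)$ for $r\ge1$. Then $m(0)=0$, $m(1)=4H/3$ and $m(r)\ge Hr$ for all $r$.

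Contents 2 and 3 have $p^u=1$, $q^u=0$ and $C(r)=r$, so $m(r)=r+1$. All three contents satisfy Assumptions 1–3, the last with equality.

Start them in states $(1,1)$, $(1,0)$ and $(0,0)$. The system evolves deterministically as long as Content 1 is cached. There are two cases.

**Case 1: Content 1 is cached in every slot.** The policy pays at least $\sum_t\beta^t(t+1)=H^2$. Fetching Content 3 and leaving out Content 1 for ever costs at most
$$1+\frac{4H/3}{1-2\beta/3}\le5H .$$

**Case 2: Content 1 is first left out in slot $t$.** At the start of that slot it is in state $(1,t+1)$. Its index is non-positive or ranks below both the others. One of the others, say $j$, is in state $(0,t)$.

Form a new instance that starts with Contents 1 and $j$ in these states. Replace the remaining content by one with the same label, in state $(1,1)$, with $p^u=0$, $q^u=1/2$ and $C(r)=2H(t+1)\min\{r,1\}$. It satisfies Assumptions 1–3, and has $m(0)=0$ and $m(1)=H(t+1)$.

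The indices of Contents 1 and $j$ are unchanged. So if the policy caches Content 1 in the first slot, it also caches $j$. It therefore leaves out Content 1 or the new content, and pays at least $H(t+1)$.

One can instead leave out $j$ until the new content reaches level $0$, and then exchange the two for ever. This costs at most
$$\sum_{s\ge0}2^{-s}(t+1+s)+d\le2(t+1)+3\le5(t+1).$$

In both cases $J^*>0$ and the ratio is at least $H/5$. ∎

*Proof of Remark 3.* Take $\Gamma\ge1$ and repeat the argument with the following changes.

- Content 1 has $q^0=1$ and $C=(0,\Gamma,\Gamma^3,\Gamma^3,\dots)$, and starts at level $2$.
- Contents 2 and 3 have $C=(1,1,\Gamma^2,\Gamma^2,\dots)$.
- The new content has $q^u=1$ and $C(r)=\Gamma^3\min\{r,1\}$, and starts at level $2$.

In Case 1 the policy pays at least $\beta\Gamma^2$, while $J^*\le\Gamma+1$. In Case 2 it pays at least $\Gamma m_j(t)$, while $J^*\le m_j(t)+1$. The ratio is at least $\beta\Gamma/2$, and $\Gamma$ is arbitrary. ∎

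## Appendix G. Proof of Theorem 4

Under the policy of the surcharged index, let $U_t$ be the set left out and $v_i(t)$ the index of Content $i$ in slot $t$. Put
$$y_i(t)=m_i(r_i(t))+2H\kappa_i,\qquad\hat y_i(t)=\min\{y_i(t),d\}.$$
For $i\in U_t$, Lemma 1 gives, conditionally on the past,
$$\mathbb E\big(y_i(t+1)-y_i(t)\big)^+\le\kappa_i\le\frac{y_i(t)}{2H}. \tag{12}$$
The expected increase of $\hat y_i$ is then at most $\hat y_i(t)/(2H)$, because $\hat y_i$ cannot rise when $y_i(t)\ge d$.

**(a) Fetches.** Let $Y_t$ be the sum of $\hat y_i(t)$ over the contents outside the cache at the start of slot $t$. A fetched content has positive index, so $\hat y_i(t)=d$. The caching cost in slot $t$ is therefore at most $Y_t$. Moreover,
$$\sum_{i\in U_t}\hat y_i(t)\le Y_t. \tag{13}$$
This is clear if every evicted content has $y_i(t)=0$. Otherwise a content with positive index is left out, so the cache is full. There are then at least as many fetches as evictions. Each fetch removes $d$ from the sum, and each eviction adds at most $d$.

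It follows that $\mathbb EY_{t+1}\le(1+\frac1{2H})\mathbb EY_t$, and hence $\langle Y\rangle\le2HY_0$.

Consider a content that starts outside the cache at level $r$. Every policy pays at least $\min\{d,m(r)\}$ for it in slot $0$. A policy that first fetches it in slot $\tau\le\infty$ pays at least $(1-\beta^\tau)Hm(0)+\beta^\tau d\ge\min\{d,Hm(0)\}$ for it in total. Since
$$\hat y\le\min\{d,m(r)\}+2\min\{d,Hm(0)\},$$
we get $Y_0\le3J^*$ and $\langle Y\rangle\le6HJ^*$.

**(b) Scores.** Let $x_i(t)=v_i(t)^+$. No content left out has a higher score than a cached one, so we can choose $A_t\subseteq U_t$. If $|U_t|>N$, all scores in $U_t$ vanish. So in all cases $\sum_{i\in U_t}x_i(t)=R_t$.

We have $x_i(t)\ge(y_i(t)-d)^+=y_i(t)-\hat y_i(t)$. With (13), this gives
$$\sum_{i\in U_t}y_i(t)\le R_t+Y_t. \tag{14}$$
The total cost in slot $t$ is thus at most $R_t+2Y_t$.

For $i\in A_t$ we have $x_i(t+1)=(y_i(t+1)-d)^+$. So (12) and (14) give $\mathbb EI_t\le\mathbb E[R_t+Y_t]/(2H)$. The scores grow at most linearly, and (2) applies with $L=Y$.

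**(c) Comparison with the optimal policy.** We have $x_i(s_i)\le m_i(r_i(s_i))+2Hm_i(0)$ and $\sum_{i\in U_t^*}m_i(0)\le c_t^*$. By (1), $B_t\le P_t+2Hc_t^*$, so $\langle B\rangle\le3HJ^*$. Now (2) gives $\langle R\rangle\le12HJ^*$. The policy costs at most $\langle R\rangle+2\langle Y\rangle\le24HJ^*$. ∎

## Appendix H. Indexability when $d=0$

This check serves only Remark 1. For $d=0$ the status $a$ is irrelevant. Fix $\lambda'=\lambda+\eta$ with $\eta>0$, and let $f=V_{\lambda'}-V_\lambda$, which is bounded by (3). Put
$$E_u(r)=Q_{\lambda'}(r,u)-Q_\lambda(r,u)=\eta u+\beta T^uf(r).$$
Then $f(r)$ lies between $E_0(r)$ and $E_1(r)$. It suffices to show that $E_1\ge E_0$, since action $0$ then remains optimal as the penalty grows.

Let $\rho=p^1-p^0+q^0-q^1\ge0$. If $\rho=0$, then $T^1=T^0$ and the claim is clear. Otherwise put $\theta=\eta/(\beta\rho)$, $k(r)=\Delta f(r)+\theta$ and $k(-1)=\theta$. Then
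$$E_u(r)=\beta f(r)+\alpha+\beta\big(p^uk(r)-q^uk(r-1)\big),$$
where $\alpha=\eta u-\beta\theta(p^u-q^u)$ does not depend on $u$. By Assumption 1, it is enough to show that $k\ge0$.

Suppose that $k<0$ on a maximal interval $\{s,\dots,t\}$, which is finite because $f$ is bounded. Applying the last display at $s$ and at $t+1$ gives
$$(1-\beta)f(s)\le\alpha\le(1-\beta)f(t+1).$$
But $\Delta f<0$ on the interval, so $f(t+1)<f(s)$. This is a contradiction. ∎
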